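# PROGRAMMING UNDER UNCERTAINTY: THE NUMBER OF INDUCED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wets proved that the solution set of a multi-stage linear program with independent random right-hand sides is a convex polyhedron. We ask how many facets it can have. Consider $m\ge3$ recourse stages, each with $d$ equations and at most $n$ variables, where $d\ge 2$ is fixed, $n\ge n_0(d)$, and the real data may vary with the stage. The largest number of facets is $n^{\Theta(m)}$ for $d=2,3$ and $n^{\Theta(\lfloor d/2\rfloor^m)}$ for $d\ge4$. If each right-hand side has at most $s$ outcomes, the growth is doubly exponential precisely when $d\ge4$ and $s\ge2$. The base is then $\min(s,\lfloor d/2\rfloor)$, except possibly when $d$ is even and $d/2\le s\le d-2$. For fixed $s\ge2d-1$ and finite recourse costs, the largest number of linear pieces of the expected recourse cost is $n^{\Theta(d^m)}$.

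## 1. Introduction.

We study the following multi-stage linear program under uncertainty:

$$\text{Minimize } c_0x^0+E_{\xi^1}\{\min c_1x^1+\cdots+E_{\xi^m}(\min c_mx^m)\cdots\}\ \text{ subject to}\tag{1}$$

$$Ax^0=b,\qquad T_ix^{i-1}+W_ix^i=\xi^i\quad(i=1,\dots,m),\qquad x^0,\dots,x^m\ge0 .$$

Each $x^i$ has at most $n$ components, and $T_i$, $W_i$ have $d$ rows. The random vectors $\xi^i$ are independent, and $\Xi^i\subset\Re^d$ is the set of possible outcomes of $\xi^i$. The recourse $x^i$ is chosen when $\xi^1,\dots,\xi^i$ are known. The *solution set* $K$ consists of those $x^0$ which satisfy the fixed constraints $Ax^0=b$, $x^0\ge0$ and can be continued feasibly whatever the outcomes.

Wets [11] proved that $K$ is a polyhedron, whatever the shape of the $\Xi^i$. The later stages therefore induce finitely many linear constraints on $x^0$. His argument alternates two operations: he takes a linear image of a polyhedron, and he intersects translates of that image. How many constraints can this process produce?

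Intersecting translates adds no inequality, but it can add many faces of lower dimension, and the next linear image can turn these into facets. McMullen's upper bound theorem [8] limits the effect of one stage, roughly, to raising the count to the power $\lfloor d/2\rfloor$. Our main result is that this worst case can occur at every stage in succession. The dimensions of the stages stay bounded, $d-1$ outcomes per stage suffice, and $K$ can be a plane polygon. We also show that the corresponding power for the objective function is $d$.

Without uncertainty, $K$ is a projection of a polyhedron with at most $(m+1)n$ facets. The growth is then at most exponential in $m$, and projections with exponentially many facets are well known [2], [9]. The closest earlier result is due to Amenta and Ziegler [1]: a $d$-polytope with $l$ facets can have a plane projection with on the order of $l^{\lfloor d/2\rfloor}$ vertices. Our zigzags are related to their deformed products. They choose the $l$ facets freely, however, whereas ours must be made from the preceding polyhedron with a bounded number of columns and translations.

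The doubly exponential lower bounds for quantifier elimination [4], [10] use disjunctions and nonconvex sets. We borrow from them the device of letting a universal quantifier invoke one formula several times. Fourier–Motzkin elimination of recourse variables [13] also leads to doubly exponential estimates, but these include redundant inequalities. The piecewise linear structure of recourse costs is studied in [5] and [6]. We know of no earlier determination of the rate of growth in $m$, for either the constraints or the objective.

Throughout, $d\ge2$, and $C$ and $n_0$ denote constants which depend only on $d$ and may change from one occurrence to the next. (For $d=1$ two induced constraints always suffice.) We count rows and columns, not digits: the examples which attain the exact rates have coefficients that vary with the stage and become very long.

Section 2 treats the solution set and §3 the objective. In §4 we show that fixed rational data, repeated from stage to stage, already attain the base $\lfloor(d-5)/2\rfloor$ for $d\ge9$.

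## 2. The solution set.

Let $N=N(d,n,s,m)$ be the largest number of facets of $K$ among all problems (1) in which each $\Xi^i$ has at most $s$ points. We allow $s=\infty$, which means that the $\Xi^i$ are arbitrary.

### 2.1. Definitions and notation.

Let $\Phi_i\subset\Re^d\times\Re^d$ be the cone generated by the columns of the matrix formed by placing $-W_i$ above $T_{i+1}$, where $T_{m+1}=0$. Put $\Omega_i=-\Xi^i$, $L_{m+1}=\Re^d$, and

$$P_i=\{t\mid (t,\chi')\in\Phi_i\text{ for some }\chi'\in L_{i+1}\},\qquad L_i=\bigcap_{\theta\in\Omega_i}(P_i-\theta).\tag{2}$$

Then $L_i$ is the set of values of $T_ix^{i-1}$ from which one can continue, and

$$K=\{x\ge0\mid Ax=b,\ T_1x\in L_1\}.$$

Nothing changes if $\Xi^i$ is replaced by its convex hull, as is done in [11].

We call the pair $(\Phi_i,\Omega_i)$ a *stage*, and say that it *transforms* $L_{i+1}$ into $L_i$. Any sequence of stages whose cones have at most $n$ generators comes from a problem (1), since the generators can be used as columns. A cone in $\Re^r$ defined by $h$ inequalities needs at most $2^h+2r$ generators. So a cone defined by at most $C$ inequalities is admissible when $n\ge n_0$.

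Let $f(P)$ be the number of nonempty faces of a polyhedron $P$, including $P$ itself. The first lemma collects standard facts.

LEMMA 1. (a) *$f(P\cap P')\le f(P)f(P')$, and $f$ is not increased by taking an affine image or inverse image.*

(b) *A cone in $\Re^r$ with $n$ generators has at most $(n+1)^r$ nonempty faces.*

(c) [8] *A polyhedron in $\Re^d$ defined by $l\ge1$ inequalities has at most $Cl^{\lfloor d/2\rfloor}$ faces.*

Part (b) holds because a face is determined by its linear span. Part (c) is usually stated for polytopes; the general case follows by intersecting with a large box.

LEMMA 2 [11]. *If $P=\{t\mid H_jt\le h_j,\ j=1,\dots,l\}$, then*

$$\bigcap_{\theta\in\Omega}(P-\theta)=\{\chi\mid H_j\chi\le h_j-\sup_{\theta\in\Omega}H_j\theta,\ j=1,\dots,l\}.$$

### 2.2. An upper bound.

PROPOSITION 1. *Let $q=\min(s,\lfloor d/2\rfloor)$ and $n\ge2$. Then $\log N\le C(1+q+\cdots+q^{m-1})\log n$.*

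*Proof.* We may assume that $K$, and hence each $P_i$ and $L_i$, is nonempty. By Lemma 1(a) and (b),

$$f(P_i)\le(n+1)^{2d}f(L_{i+1}).$$

The set $P_i$ is defined by at most $f(P_i)+2d$ inequalities, and by Lemma 2 so is $L_i$. Lemma 1(c) now gives $f(L_i)\le Cf(P_i)^{\lfloor d/2\rfloor}$. For finite $s$, Lemma 1(a) also gives $f(L_i)\le f(P_i)^s$. Hence

$$\log f(L_i)\le q\log f(L_{i+1})+C\log n .$$

Finally, $f(L_{m+1})=1$, and $K$ has at most $n+f(L_1)+2d$ facets. ∎

### 2.3. Two equations.

For $q=1$, Proposition 1 is matched without any uncertainty. The construction is a version of the folding used by Ben-Tal and Nemirovski [2].

PROPOSITION 2. *$N(2,n,1,m)\ge(n-1)^{m-1}$ for $n,m\ge3$.*

*Proof.* Put $\alpha_i=\frac\pi2(n-1)^{1-i}$. Let $\omega$ be a unit vector with argument in $(0,\alpha_m)$. The stage $\Phi_m=\{0\}$, $\Omega_m=\{-\omega\}$ gives $L_m=\{\omega\}$.

For $i<m$ let $\Omega_i=\{0\}$, and let $w_j$ be the unit vector with argument $j\alpha_{i+1}$. Put $w_j'=w_0$ for even $j$ and $w_j'=w_1$ for odd $j$. Let $\Phi_i$ be generated by the pairs $(w_j,w_j')$, $0\le j\le n-1$.

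Since $w_j\cdot w_h\le w'_j\cdot w'_h$ for all $j,h$, we have $|t|\le|\chi'|$ on $\Phi_i$. Also, for each $j<n-1$, the cone $\Phi_i$ contains the graph of an isometry from the sector between $w_0,w_1$ onto the sector between $w_j,w_{j+1}$. By induction, $L_i$ lies in the first quadrant of the unit disc and contains $(n-1)^{m-i}$ unit vectors with arguments in $(0,\alpha_i)$. These are vertices of $L_i$. With $T_1=I$ and no equation $Ax=b$, we have $K=L_1$. ∎

### 2.4. The zigzag functions.

Let $k$ be an odd positive integer, and let $\varepsilon(j)$ be $0$ for even $j$ and $1$ for odd $j$. Define

$$\tau_k(u)=\begin{cases}ku,&u\le0,\\ \operatorname{dist}(ku,2\mathbb Z),&0\le u\le1,\\ 1+k(u-1),&u\ge1.\end{cases}$$

This function maps $[0,1]$ onto itself. It satisfies $\tau_k(1-u)=1-\tau_k(u)$, and $\tau_l\circ\tau_k=\tau_{kl}$ for odd $l$. For real $u,v$ put

$$e_k(u)=u^2-\frac{\tau_k(u)^2}{k^2},\qquad V_k(u,v)=e_k(u)+\frac2{k^2}\max\{0,\tau_k(u)-v\}.$$

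The approximation of $u^2$ by iterated zigzags is familiar from [12]. The purpose of $V_k$ is to make $\tau_k$ the optimal policy of a heavily discounted convex program, an idea found in [3].

The number $|\tau_k(u)|$ is the distance from $ku$ to the even integers of $[0,k]$, and $|1-\tau_k(u)|$ is its distance to the odd ones. Therefore, with $0\le j\le k$,

$$e_k(u)=\max_{j\text{ even}}\Big(\frac{2ju}k-\frac{j^2}{k^2}\Big),\tag{3}$$

$$e_k(u)+\frac{2\tau_k(u)-1}{k^2}=e_k(1-u)+2u-1=\max_{j\text{ odd}}\Big(\frac{2ju}k-\frac{j^2}{k^2}\Big),\tag{4}$$

each member of (4) being $u^2-(1-\tau_k(u))^2/k^2$. It follows that

$$\begin{aligned}V_k(u,v)&=\max\Big\{e_k(u),\ e_k(1-u)+2u-1+\frac{1-2v}{k^2}\Big\}\\&=\max_{0\le j\le k}\frac{2jku-j^2+\varepsilon(j)(1-2v)}{k^2}.\end{aligned}\tag{5}$$

Thus $e_k$ and $V_k$ are convex and polyhedral. Their slopes in $u$ lie in $[0,2]$, and the slopes of $V_k$ in $v$ lie in $[-2,0]$. The function $e_k$ has $(k+1)/2$ linear pieces, all of which appear on $[0,1]$. Both $e_k$ and $\tau_k$ are affine between consecutive multiples of $1/k$.

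LEMMA 3. *Let $k,l$ be odd and $q\ge1$. For all real $u_0,\dots,u_q$,*

$$\sum_{i=1}^qk^{2-2i}V_k(u_{i-1},u_i)\ge V_{k^q}(u_0,u_q),\tag{6}$$

$$\sum_{i=1}^qk^{2-2i}V_k(u_{i-1},u_i)+k^{-2q}e_l(u_q)\ge e_{k^ql}(u_0).\tag{7}$$

*Both are equalities if $u_i=\tau_k(u_{i-1})$ for every $i$.*

*Proof.* If $g$ is a function with slopes in $[0,2]$, then $2\max\{0,\tau-v\}+g(v)\ge g(\tau)$ for all $\tau$ and $v$. Hence

$$V_k(u,v)+k^{-2}g(v)\ge e_k(u)+k^{-2}g(\tau_k(u)),$$

with equality for $v=\tau_k(u)$. Since $\tau_l\circ\tau_k=\tau_{kl}$, the right side equals $e_{kl}(u)$ when $g=e_l$, and $V_{kl}(u,w)$ when $g=V_l(\cdot,w)$. Induction on $q$ completes the proof. ∎

### 2.5. Parallel polyhedra.

To use Lemma 3 we need to intersect several cylinders which point in different directions. Formula (2) allows only translates of one polyhedron. We therefore place the cylinders on distant parts of the boundary of a single polyhedron, and let the translations bring these parts together.

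LEMMA 4. *Let $L\subset\Re^d$ be a polyhedron. For $j=1,\dots,s$, let $A_j,\pi_j:\Re^d\to\Re^{r_j}$ be linear with $A_j$ onto, let $\beta_j\in\Re^{r_j}$, and let $\Gamma_j\subset\Re^{r_j}$ be a polyhedral cone. Suppose that there are vectors $p_j$ with*

$$A_jp_j=0,\qquad A_hp_j\in\operatorname{int}\Gamma_h\quad(h\ne j).\tag{8}$$

*Let $B$ be a finite set with $A_jB+\beta_j\subset\pi_j(L)$ for all $j$. Then, for suitable $\Omega=\{\theta_1,\dots,\theta_s\}$, the stage with cone*

$$\Phi=\{(t,\chi')\mid A_jt-\pi_j\chi'\in\Gamma_j\text{ for all }j\}$$

*transforms $L$ into a polyhedron $L'$ such that*

$$B\subset L'\subset\{\chi\mid A_j\chi+\beta_j\in\pi_j(L)+\Gamma_j\text{ for all }j\}.$$

*Proof.* Choose $\theta_j^0$ with $A_j\theta^0_j=\beta_j$, and put $\theta_j=\theta_j^0+\mu p_j$. If $\chi\in L'$, then for each $j$ there is $\chi'\in L$ with $(\chi+\theta_j,\chi')\in\Phi$. The $j$th condition of $\Phi$ gives the second inclusion.

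Now fix $\chi\in B$ and $j$, and choose $\chi'\in L$ with $\pi_j\chi'=A_j\chi+\beta_j$. The pair $(\chi+\theta_j,\chi')$ satisfies the $j$th condition of $\Phi$ for every $\mu$. For $h\neq j$, the vector in the $h$th condition is a fixed vector plus $\mu A_hp_j$, so it lies in $\Gamma_h$ for all large $\mu$. Since $B$ is finite, one $\mu$ serves for all $\chi$ and $j$. ∎

DEFINITION. A polyhedron $L$ *carries* $e_k$ if some linear image of $L$ in $\Re^2$ lies in the epigraph $\operatorname{epi}e_k$ and contains the graph of $e_k$ over $[0,1]$. It *carries* $V_k$ if some linear image of $L$ in $\Re^3$ lies in $\operatorname{epi}V_k$ and contains the polygonal line

$$Z_k=\{(u,\tau_k(u),e_k(u))\mid0\le u\le1\}.$$

By convexity, it is enough that the image contain the points with $u=0,1/k,\dots,1$. Since $V_k\ge e_k$, a polyhedron which carries $V_k$ also carries $e_k$.

PROPOSITION 3. *Let $q\ge2$. In each case below, given $L\subset\Re^d$, there is a stage with at most $s$ outcomes and at most $n_0$ columns which transforms $L$ into a polyhedron $L'$ as indicated.*

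| Case | $d$ | $s$ | $L$ carries | $L'$ carries |
|---|---|---|---|---|
| (a) | $2q+1$ | $q$ | $V_k$ | $V_{k^q}$ |
| (b) | $2q$ | $2q-1$ | $e_k$ | $e_{k^q}$ |
| (c) | $4$ | $2$ | $V_k$ | $e_{k^2}$ |
| (d) | $4$ | $2$ | $e_k$ | $V_k$ |

*Proof.* We apply Lemma 4 to a list of conditions of the form $A_j\chi+\beta_j\in\operatorname{epi}e_k$ or $A_j\chi+\beta_j\in\operatorname{epi}V_k$. The map $\pi_j$ is the one by which $L$ carries the function concerned. The cone $\Gamma_j$ is, respectively,

$$\{(u,a)\mid a\ge2|u|\}\quad\text{or}\quad\{(u,v,a)\mid a\ge2|u|+2|v|\}.$$

By the bounds on the slopes, $\pi_j(L)+\Gamma_j$ lies in the corresponding epigraph. Every point of $L'$ will therefore satisfy the listed conditions. The cone $\Phi$ is defined by at most $4d$ inequalities, so the number of columns is bounded independently of $k$. In each case the $A_j$ are visibly onto.

(a) Write $\chi=(u_0,\dots,u_q,a_1,\dots,a_q)$, and use the conditions

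$$(u_{i-1},u_i,a_i)\in\operatorname{epi}V_k,\qquad i=1,\dots,q.$$

For $p_i$ take $a_h=1$ when $h\ne i$, and all other coordinates zero. Then (8) holds. Let $B$ consist of the points with

$$u_0\in\{0,k^{-q},2k^{-q},\dots,1\},\qquad u_i=\tau_k(u_{i-1}),\qquad a_i=e_k(u_{i-1}).\tag{9}$$

Each $A_i$ maps $B$ into $Z_k$, so Lemma 4 applies. By (6), the map $\chi\mapsto(u_0,u_q,\sum k^{2-2i}a_i)$ sends $L'$ into $\operatorname{epi}V_{k^q}$. By the case of equality, it sends $B$ onto the vertices of $Z_{k^q}$.

(b) Write $\chi=(u_0,\dots,u_{q-1},a_1,\dots,a_q)$, and use the $2q-1$ conditions

$$\begin{aligned}E_i:&\quad(u_{i-1},\,a_i)\in\operatorname{epi}e_k,&&1\le i\le q,\\ O_i:&\quad\big(1-u_{i-1},\ a_i-2u_{i-1}+1-(1-2u_i)k^{-2}\big)\in\operatorname{epi}e_k,&&1\le i<q.\end{aligned}$$

By (5), $E_i$ and $O_i$ together say that $a_i\ge V_k(u_{i-1},u_i)$. Their linear parts are

$$(u_{i-1},\,a_i)\quad\text{and}\quad(-u_{i-1},\ a_i-2u_{i-1}+2u_ik^{-2}).$$

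The vector $p$ for $E_i$ or $O_i$ has $a_h=5$ and $u_h=0$ whenever $h\ne i$. Its remaining coordinates are:

- $u_i=1$ and $a_i=0$ for $E_i$ with $i<q$;
- $a_q=0$ for $E_q$;
- $u_i=-1$ and $a_i=2k^{-2}$ for $O_i$.

Each $p$ is annihilated by the linear part of its own condition. The other condition with the same index, if there is one, sends it to $(0,2k^{-2})$. Every remaining condition sends it to a point $(u,a)$ with $|u|\le1$ and $a\ge3$. Thus (8) holds.

Define $B$ by (9), omitting $u_q$. On $B$, the point in $E_i$ lies on the graph of $e_k$ over $[0,1]$, and by (4) so does the point in $O_i$. So Lemma 4 applies. By (7), with $q-1$ in place of $q$ and $l=k$, the map $\chi\mapsto(u_0,\sum k^{2-2i}a_i)$ shows that $L'$ carries $e_{k^q}$.

(c) Use the coordinates, the set $B$ and the final map of (b) with $q=2$. Take the two conditions $(u_0,u_1,a_1)\in\operatorname{epi}V_k$ and $(u_1,a_2)\in\operatorname{epi}e_k$, with $p_1,p_2$ chosen as in (a).

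(d) In (b) with $q=2$, keep only $E_1$ and $O_1$. The map $\chi\mapsto(u_0,u_1,a_1)$ shows that $L'$ carries $V_k$. ∎

### 2.6. The number of facets.

THEOREM 1. *Let $d\ge2$, $1\le s\le\infty$, $n\ge n_0$, $m\ge3$, and $q=\min(s,\lfloor d/2\rfloor)$.*

(i) *If $q=1$, then $(n-1)^{m-1}\le N\le n^{Cm}$.*

(ii) *If $q\ge2$, then $N\le n^{Cq^m}$. Unless $d$ is even and $d/2\le s\le d-2$, we also have*

$$N\ge\tfrac12(n-2)^{q^{m-3}}.$$

(iii) *In the excepted cases, $N\ge\frac12(n-2)^{(q-1)^{m-3}}$ if $d\ge6$, and $N\ge\frac12(n-2)^{2^{\lfloor m/2\rfloor-1}}$ if $d=4$, $s=2$.*

*All the lower bounds are realized with $x^0\in\Re^2$.*

*Proof.* The upper bounds follow from Proposition 1. Since equations $0=0$ may be added, $N$ is nondecreasing in $d$. Thus Proposition 2 gives the lower bound in (i).

For (ii), either $d\ge2q+1$, or $d=2q$ and $s\ge2q-1$. In the first case we may assume $d=2q+1$. Let $k$ be the odd member of $\{n-2,n-1\}$.

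As in Proposition 2, choose stage $m$ so that $L_m=\{\omega\}$ with $\omega\ne0$. Let $\Omega_{m-1}=\{0\}$, and let $\Phi_{m-1}$ be generated by the pairs $(z,\omega)$, where $z$ runs over the $k+1$ vertices of $Z_k$, completed by zeros. Then $L_{m-1}$ is the convex hull of these vertices, and it carries $V_k$.

For the $m-3$ stages $m-2,\dots,2$, use Proposition 3(a) in the first case and 3(b) in the second. Then $L_2$ carries $e_l$, with $l=k^{q^{m-3}}$, by some map $\pi$. Finally take

$$\Phi_1=\{(t,\chi')\mid(t_1,t_2)=\pi\chi'\},\qquad\Omega_1=\{0\},\qquad T_1x=(x_1,x_2,0,\dots,0),$$

and no equation $Ax=b$. The solution set $K=\Re^2_+\cap\pi(L_2)$ lies in $\operatorname{epi}e_l$ and contains the graph of $e_l$ over $[0,1]$. The $(l+1)/2$ pieces of this graph therefore lie on distinct edges of $K$.

For (iii) with $d\ge6$, apply (ii) with $d-1$ equations. For $d=4$, $s=2$, use the same construction with cases (c) and (d) alternately, beginning with (c). The index is then squared $\lceil(m-3)/2\rceil=\lfloor m/2\rfloor-1$ times. ∎

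In particular, when the $\Xi^i$ are unrestricted and $d\ge4$, $\log N$ has exact order $\lfloor d/2\rfloor^m\log n$. We have not determined the exact base in the cases covered by (iii).

## 3. The equivalent convex program.

Problem (1) is equivalent to minimizing $c_0x+Q(x)$ over $K$, where $Q$ is the expected recourse cost. Suppose now that each $\xi^i$ has at most $s<\infty$ outcomes. Append to each generator of $\Phi_i$ the cost of its column, obtaining a cone $\hat\Phi_i\subset\Re^{2d+1}$. Put $Q_{m+1}=0$ and

$$\psi_i(t)=\inf\{\gamma+Q_{i+1}(\chi')\mid(t,\chi',\gamma)\in\hat\Phi_i\},\qquad Q_i(\chi)=E\,\psi_i(\chi+\theta),$$

where $\theta=-\xi^i$. Then $Q(x)=Q_1(T_1x)$.

We consider problems in which every $\psi_i$ is finite on $\Re^d$, so that no constraints are induced. Let $M=M(d,n,s,m)$ be the largest number of linear pieces of $Q$ among them. The next lemma uses the standard lexicographic argument from the proof of the fractional Helly theorem [7, §8.1].

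LEMMA 5. *Let $g_1,\dots,g_s$ be finite polyhedral convex functions on $\Re^d$ with $f(\operatorname{epi}g_j)\le F$. Then their sum $g$ satisfies $f(\operatorname{epi}g)\le1+(sF)^d$.*

*Proof.* A *cell* of such a function is a maximal set on which its subdifferential is constant. The cells are the projections of the relative interiors of the proper faces of the epigraph, so they are convex and partition $\Re^d$. Since $\partial g=\sum\partial g_j$, it suffices to count the tuples $(S_1,\dots,S_s)$ of cells of $g_1,\dots,g_s$ which have a common point.

Choose one common point for each tuple, and replace each cell by the convex hull of the chosen points in it. The sets are now compact, and the same tuples intersect.

Let $z$ be the lexicographic minimum of $S_1\cap\cdots\cap S_s$. It determines the tuple, because the sets belonging to one $g_j$ are disjoint. The set $H$ of points lexicographically smaller than $z$ is convex and misses the intersection. By Helly's theorem, at most $d+1$ of the sets $H,S_1,\dots,S_s$ already have empty intersection, and $H$ must be among them. So $z$ is the lexicographic minimum of an intersection of at most $d$ of the $S_j$. There are at most $(sF)^d$ such points. ∎

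For the lower bound we replace the maximum in (5) by a sum.

LEMMA 6. *Let $k$ be odd, let $l=k+2$, and define $U$ by*

$$k^2U(u,v)=\frac{l^2}2\Big[e_l\Big(\frac{ku+v+1}l\Big)+e_l\Big(\frac{ku-v+1}l\Big)\Big]-2ku-2v .$$

*Then $U\ge V_k$. If $0\le u\le1$ and $v=\tau_k(u)$, then equality holds and both arguments of $e_l$ lie in $[0,1]$.*

*Proof.* Put $z=ku$. By (3), for even $i,i'\in[0,k+1]$,

$$k^2U\ge(i+i')(z+1)+(i-i')v-\tfrac12(i^2+i'^2)-2z-2v.$$

Let $0\le j\le k$. Take $i=i'=j+1$ if $j$ is odd, and $i=j+2$, $i'=j$ if $j$ is even. The right side becomes $2jz-j^2+\varepsilon(j)(1-2v)$, so $U\ge V_k$ by (5).

Now let $0\le z\le k$ and $v=\operatorname{dist}(z,2\mathbb Z)$. The numbers $z\pm v+1$ lie in $[0,l]$, and their distances from $2\mathbb Z$ are $1$ and $|1-2v|$, in some order. The definition of $e_l$ gives

$$k^2U=(z+1)^2+v^2-\tfrac12[1+(1-2v)^2]-2z-2v=z^2-v^2=k^2V_k(u,v).\qquad∎$$

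DEFINITION. A finite convex function $R$ on $\Re^d$ *carries* $e_l$ if there are $\kappa>0$ and an affine function $\lambda$ such that

$$g(u)=\inf\{\kappa R(\chi)+\lambda(\chi)\mid\chi_1=u\}\tag{10}$$

satisfies $g\ge e_l$ on $\Re$ and $g=e_l$ on $[0,1]$.

Since $g$ is convex, the equality need only be checked at $0,1/l,\dots,1$.

PROPOSITION 4. *Suppose that $Q_{i+1}$ carries $e_l$, where $l=k+2$. There is a stage with at most $2d-1$ outcomes and at most $n_0$ columns for which $\psi_i$ is finite and $Q_i$ carries $e_{l'}$, where $l'=k^{d-1}l$.*

*Proof.* Write $\chi=(u_0,\dots,u_{d-1})$, and put

$$F(\chi)=\sum_{h=1}^{d-1}k^{2-2h}U(u_{h-1},u_h)+k^{2-2d}e_l(u_{d-1}).$$

Let $B$ be the finite set on which $u_0\in\{0,1/l',\dots,1\}$ and $u_h=\tau_k(u_{h-1})$. By Lemma 6 and (7), $F(\chi)\ge e_{l'}(u_0)$, with equality on $B$.

Up to a linear term, $F$ has the form

$$\sum_{j=1}^{2d-1}w_j\,e_l(A_j\chi+\beta_j),$$

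where $w_j>0$ and the $A_j$ are pairwise nonproportional linear forms. On $B$ all the arguments $A_j\chi+\beta_j$ lie in $[0,1]$.

Choose distinct unit vectors $p_j$ with $A_jp_j=0$. Then choose $\Lambda$ so large that

$$\Lambda(1-p_h\cdot p_j)>2|A_hp_j|\qquad(h\ne j).\tag{11}$$

Let $\kappa,\lambda,g$ be as in (10) for $R=Q_{i+1}$. Define $\hat\Phi_i$ by the conditions

$$\kappa\gamma\ge\lambda(\chi')-\lambda(0)+\Lambda p_j\cdot t+2|\chi'_1-A_jt|,\qquad j=1,\dots,2d-1,$$

which amount to $4d-2$ homogeneous linear inequalities. Since $g\ge e_l$ and $e_l$ has Lipschitz constant at most $2$, for each $j$ we obtain

$$\begin{aligned}\kappa\psi_i(t)+\lambda(0)&=\inf_u\big[g(u)+\max_h(\Lambda p_h\cdot t+2|u-A_ht|)\big]\\&\ge\Lambda p_j\cdot t+e_l(A_jt).\end{aligned}\tag{12}$$

In particular $\psi_i$ is finite. Taking $u=A_jt$ shows that (12) is an equality whenever $A_jt\in[0,1]$ and

$$\Lambda p_j\cdot t\ge\Lambda p_h\cdot t+2|A_jt-A_ht|\quad\text{for all }h.$$

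Put $\theta_j=\theta_j^0+\mu p_j$, where $A_j\theta^0_j=\beta_j$. By (11), for large $\mu$ both requirements hold at $t=\chi+\theta_j$ for every $\chi\in B$.

Give $\theta_j$ the probability $w_j/w$, where $w=\sum w_j$. Summing (12) at the points $\chi+\theta_j$ with weights $w_j$, we find an affine function $\lambda'$ such that $w\kappa Q_i+\lambda'\ge F$, with equality on $B$. Hence $Q_i$ carries $e_{l'}$. ∎

THEOREM 2. *Let $d\ge2$, $2d-1\le s<\infty$, $n\ge n_0$ and $m\ge3$. Then*

$$\tfrac12\,n^{d^{m-3}}\le M\le(ns)^{Cd^m}.$$

*Proof.* The set $\operatorname{epi}\psi_i$ is the projection onto $(t,a)$ of the polyhedron defined by $(t,\chi',\gamma)\in\hat\Phi_i$ and $(\chi',a-\gamma)\in\operatorname{epi}Q_{i+1}$. Lemmas 1 and 5 therefore give

$$f(\operatorname{epi}\psi_i)\le(n+1)^{2d+1}f(\operatorname{epi}Q_{i+1}),\qquad f(\operatorname{epi}Q_i)\le1+\big(sf(\operatorname{epi}\psi_i)\big)^d .$$

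The upper bound follows by induction, since $Q$ has no more pieces than $Q_1$.

For the lower bound, let $l$ be the odd member of $\{n+2,n+3\}$. The cone $\gamma\ge|t_1|$, with the single outcome $\theta=(-1,0,\dots,0)$, gives $Q_m(\chi)=|\chi_1-1|$. For stage $m-1$ take $\theta=0$ and the cone

$$\gamma\ge\frac{2j}l\,t_1-\frac{j^2}{l^2}\,\chi'_1\qquad(j\text{ even},\ 0\le j<l).$$

This is the product of a subspace of dimension $2d-2$ and a pointed cone in $\Re^3$ with at most $(l+1)/2$ facets. It needs at most $(l+1)/2+4d-4\le n$ generators. Since $j^2/l^2\le1$, the infimum defining $\psi_{m-1}$ is attained at $\chi'_1=1$. Thus $Q_{m-1}(\chi)=e_l(\chi_1)$.

Apply Proposition 4 at stages $m-2,\dots,2$. At each step $l'-2\ge(l-2)^d$, so $Q_2$ carries some $e_r$ with $r\ge n^{d^{m-3}}$. Let $\kappa,\lambda,g$ be as in (10) for $Q_2$. For stage 1 take $\theta=0$ and the cone

$$t_1=\chi_1',\qquad\kappa\gamma\ge\lambda(\chi')-\lambda(0).$$

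Let $x^0$ be a scalar and $T_1x=(x,0,\dots,0)$. Then $Q=(g-\lambda(0))/\kappa$, which has at least $(r+1)/2$ pieces on $[0,1]$. ∎

## 4. Programs with identical stages.

The preceding examples use coefficients such as $k^{-2}$, with $k$ doubly exponential in $m$. With a few more equations, the program can generate these numbers itself. The argument is a convex form of the recursion in [4] and [10].

PROPOSITION 5. *Let $s\ge2$ and $d=2s+5$. There are four stages with rational data, depending only on $s$ and having at most $s$ outcomes each, with the following property. For $m\ge3$, use the first as stage $1$, the second as each of the stages $2,\dots,m-2$, and the other two as stages $m-1$ and $m$. Then $K$ has at least $\frac12(3^{s^{m-3}}-1)$ facets.*

*Proof.* Write $\chi=(z,\sigma)$, where $z=(z_0,\dots,z_s)$, $z_j\in\Re^2$, and $\sigma\in\Re^3$. Let $J$ be the unit cube of $z$-space, and put $\sigma_j=(1,j,j^2)$.

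The repeated stage has outcomes $\theta_j=(0,\sigma_j)$, $j=1,\dots,s$. Its cone is generated by all pairs $((z,\sigma_j),(z',0))$ in which $z,z'$ are $0$–$1$ vectors with

$$z'_0=z_{j-1},\qquad z'_s=z_j.\tag{13}$$

If $\sum y_h\sigma_h=\sigma_j$ with $y\ge0$, then $\sum y_h=1$ and $\sum y_h(h-j)^2=0$. Hence $((z,\sigma_j),(z',0))$ lies in the cone exactly when $z,z'\in J$ and (13) holds. Put

$$G(L)=\{(z_0,z_s)\mid z\in J,\ (z,0)\in L\}.$$

If this stage transforms $L$ into $L'$, then $(z,0)\in L'$ exactly when $z\in J$ and $(z_{j-1},z_j)\in G(L)$ for all $j$.

Define

$$\begin{aligned}R_k&=\{((u,a),(v,a'))\mid a\ge V_k(u,v)+a'k^{-2}\},\\ Y_k&=\{((u,u^2),(v,v^2))\mid0\le u\le1,\ v=\tau_k(u)\}.\end{aligned}$$

Then $Y_k\subset R_k$. By (6) and the composition rule for $\tau_k$, the inclusions $Y_k\subset G(L)\subset R_k$ imply $Y_{k^s}\subset G(L')\subset R_{k^s}$.

As in the proof of Theorem 1, the last two stages can produce any prescribed rational polytope. Choose them so that

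$$L_{m-1}=\{(z,0)\mid z\in J,\ (z_0,z_s)\in R_3\}.$$

Then $Y_k\subset G(L_2)\subset R_k$ with $k=3^{s^{m-3}}$. Let $\Omega_1=\{0\}$, let $\Phi_1$ be the subspace on which $\chi'=(z',0)$ and $(t_1,t_2)=z_0'$, and take $T_1$ as in Theorem 1. Then $K=\{z_0\mid(z,0)\in L_2\}$.

This polygon contains the arc $\{(u,u^2)\mid0\le u\le1\}$. It lies in $\operatorname{epi}e_k$, because $V_k\ge e_k$ and $a'\ge0$. By (3), for each even $j$ with $0<j<k$, the tangent to the arc at $u=j/k$ supports $K$. It is the only supporting line at that point, so it contains an edge. There are $(k-1)/2$ such tangents. ∎
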